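# The Value of Mixed Actions in Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner facing linear losses on a set in $\mathbb R^n$ is routinely allowed to play in the convex hull of that set. With full information this changes nothing. With bandit feedback it reveals the exact loss of a mixture, and we determine what that is worth. Up to logarithmic factors, it can lower the minimax regret by a factor of $\sqrt n$, and never by more. The gain is achieved by an efficient algorithm for the convex hull of two balls. The limit comes from a lower bound of order $\min\{T,\sqrt{nT}\}$, against adaptive adversaries, that holds for every action set spanning $\mathbb R^n$. For online shortest path, playing flows gains at most a factor of four as $T\to\infty$.**

***Index Terms*—Bandit feedback, convex relaxation, minimax regret, online linear optimization, volume product.**

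## I. Introduction

In 1944, Hotelling [1] showed how to weigh several objects more accurately by putting them on a balance together, some in each pan. A reading of a combination of objects can be more useful than a reading of one object chosen at random.

The same distinction arises in online learning. Abernethy, Hazan, and Rakhlin [2] motivate bandit linear optimization by relaxing the paths of a graph to flows, which they regard as randomized paths. A flow and the corresponding random path have the same expected cost, but they give different *feedback*. The learner who plays the flow sees its exact cost, while the learner who samples a path sees the cost of that path. We ask how much easier the relaxation makes the problem.

### A. Review of Bandit Linear Optimization

Let $\mathcal S$ be a compact set whose linear span is $\mathbb R^n$, with $n\ge2$, and let $\mathcal K$ be its convex hull. As in [2, Theorem 5.1], the losses are only required to be bounded, so they range over the symmetric convex body

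$$\mathcal F=\{f:\|f\|\le1\},\qquad \|f\|:=\max_{a\in\mathcal S}|f^\top a|.$$

On round $t$, the learner draws $x_t$ from a distribution determined by its past actions and observations. Simultaneously the adversary, who may randomize and may use the past actions, picks $f_t\in\mathcal F$. The learner observes only $f_t^\top x_t$. Its *regret* is

$$\max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T f_t^\top(x_t-u).$$

This is the pseudo-regret of [4]. For an *oblivious* adversary, who fixes the losses in advance, it is the expected regret of [2]. Throughout, $T\ge2$, $|\cdot|$ is the Euclidean norm, and $c,C$ denote positive absolute constants.

We write $R_T(\mathcal S)$ for the minimax regret when the learner must play *pure* actions $x_t\in\mathcal S$, and $R_T(\mathcal K)$ when it may play *mixed* actions $x_t\in\mathcal K$. Bubeck, Cesa-Bianchi, and Kakade [4] obtain regret $C\sqrt{nT\log N}$ on any set of $N$ points. Applied to a $1/T$-net of $\mathcal S$ with at most $(3T)^n$ points, this gives

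$$R_T(\mathcal K)\le R_T(\mathcal S)\le C\min\{T,\ n\sqrt{T\log T}\}.\tag{1}$$

Some sets require regret of order $n\sqrt T$ [5], [6]. The simplex [7], the Euclidean ball [4], and certain other curved bodies [8], [9] admit $\tilde O(\sqrt{nT})$. Lower bounds for mixed actions have been proved for particular sets [6], [8], [10], but we know of no bound of order $\sqrt{nT}$ covering all of them.

### B. Pure and Mixed Actions

The two games have the same losses, the same best comparator, and the same value under full information. For SCRiBLe, the algorithm of [2], the difference in feedback is harmless. Its estimate is linear in the observed loss, so the loss of a sampled path can be substituted [3].

The closest earlier work is that of Shamir [6]. He showed that when the losses take finitely many values, a mixed action can decode the whole loss vector from one observation. This device fails for the full class $\mathcal F$, and he showed that the simplex and the cube are then as hard as their vertex sets.

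Strictly convex bodies with the origin in their interior show no gap either. A point $x\neq0$ is a mixture of the two extreme points on the line $\mathbb Rx$, and the loss of either one determines the loss of $x$. These examples suggest that mixing is useless against the full loss class. We show that it is not.

### C. Our Results

1) *Result 1:* For a union of two balls and $T\ge n^2$, pure actions incur regret $\Omega(n\sqrt T)$, while an efficient algorithm with mixed actions achieves $O(\sqrt{nT\log T})$. The separation holds for both oblivious and adaptive adversaries.
2) *Result 2:* Every action set has $R_T(\mathcal K)\ge c\min\{T,\sqrt{nT}\}$. Thus no set is easier than the multiarmed bandit by more than a constant factor, and Result 1 is the largest possible separation up to logarithms.
3) *Result 3:* If $\mathcal S$ is finite and lies in a hyperplane that misses the origin, as paths, spanning trees, and perfect matchings do, then $\limsup_{T}R_T(\mathcal S)/R_T(\mathcal K)\le4$.

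Section II collects tools from convex geometry. We treat paths and flows in Section III and the two balls in Section IV. Section V proves the universal lower bound and the main theorem, which gives the worst-case value of mixing at every dimension and horizon.

## II. Convex Geometry: Volume, Entropy, and Marginals

### A. Definitions and Properties

For a convex body $D\subset\mathbb R^d$, let $D^\circ$ be its polar. We write $h$ for differential entropy and $I$ for mutual information, both in nats. We use three known results.

*Theorem 2.1 (Bourgain–Milman [11], Rogers–Shephard [12]):* If $D=-D$, then $(\operatorname{vol}D\cdot\operatorname{vol}D^\circ)^{1/d}\ge c/d$. For every $D$, $\operatorname{vol}(D-D)\le4^d\operatorname{vol}D$.

*Theorem 2.2 (see [13, Section 5]):* If $U$ is uniform on a symmetric convex body and $x\ne0$, then $U^\top x$ has an even log-concave density. If its variance is one, the density is at most one.

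*Theorem 2.3 (Fathi [14]):* Let $\mu,\nu$ be probability measures on $\mathbb R^d$, with $\mu$ centered, and let $\mathcal N$ be the standard Gaussian. Then the quadratic Wasserstein distance satisfies

$$\mathsf W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\mathcal N)+2\,\mathrm{KL}(\nu\|\mathcal N).$$

We need the last result in the following form.

*Corollary 2.1:* If, in addition, $\mu$ and $\nu$ have compact support and finite entropy, then their optimal coupling $(X,Y)$ satisfies

$$\mathbb E\,X^\top Y\ge\frac d{2\pi e}\exp\Big(\frac{h(\mu)+h(\nu)}d\Big).$$

*Proof:* Apply Theorem 2.3 to the laws of $sX$ and $Y$, where $s>0$. The second moments cancel, leaving

$$s\,\mathbb EX^\top Y\ge h(\mu)+h(\nu)+d\log\frac{s}{2\pi}.$$

Choose $s$ so that the right side equals $d$. ■

### B. Hiding a Signal From Every Linear Measurement

The learner sees its loss exactly, so any noise must be part of the loss vector. The following noise stays inside a given body and hides a signal in all directions at once.

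*Lemma 2.1:* Let $W,U,V$ be independent and uniform on a symmetric convex body $D$, and let $0<\lambda\le1/4$. According to an independent fair coin, set

$$f=U\qquad\text{or}\qquad f=\lambda W+\tfrac14(U+V).\tag{2}$$

Then $f\in D$, $\mathbb E[f\mid W]=\lambda W/2$, and $I(W;f^\top x)\le(72\lambda)^2$ for every $x$.

*Proof:* Only the last claim needs proof, and we may assume $x\ne0$. Scale $x$ so that the density $r$ of $U^\top x$ has variance one. By Theorem 2.2, $r$ is even, nonincreasing on $[0,\infty)$, and has total variation $2r(0)\le2$.

The convolution $r*r$ is Lipschitz, with derivative $\int r(y-s)\,dr(s)$ almost everywhere. For $y>0$, split this integral at $s=y/2$. The part $s\le y/2$ is at most $2r(y/2)$ in absolute value, and the remainder is at most $r(y/2)$. The density $q(y)=4(r*r)(4y)$ of $(U+V)^\top x/4$ therefore satisfies

$$|q'(y)|\le48\,r(2y).\tag{3}$$

Given $W^\top x=w$, the observation has density $p_w(y)=\frac12r(y)+\frac12q(y-\lambda w)$. Its unconditional density is at least $r/2$, and it vanishes outside the support of $r$. Bounding relative entropy by the $\chi^2$-divergence, and then using (3) and Cauchy–Schwarz,

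$$
\begin{aligned}
I(W;f^\top x)&\le\frac12\iint\frac{r(w)\,(q(y-\lambda w)-q(y))^2}{r(y)}\,dw\,dy\\
&\le\frac{48^2\lambda^2}2\int_0^1\!\!\iint\frac{w^2\,r(w)\,r(2y-2s\lambda w)^2}{r(y)}\,dw\,dy\,ds .
\end{aligned}
$$

Fix $s$. Where $|y|\ge|w|/2$, we have $r(2y-2s\lambda w)\le r(y)$. This region contributes at most $\frac12\int w^2r(w)\,dw=\frac12$ to the double integral.

Where $|y|<|w|/2$, we have $r(y)\ge r(w/2)$, and log-concavity gives $r(w)r(0)\le r(w/2)^2$. The integrand is then at most $w^2r(w/2)\,r(2y-2s\lambda w)$, which integrates to $4$. The total is at most $\frac{48^2}{2}\cdot\frac92\lambda^2=(72\lambda)^2$. ■

## III. Paths and Flows

In this section we assume that some vector $z$ satisfies

$$z^\top a=1\quad\text{for all }a\in\mathcal S.\tag{4}$$

In particular, $z\in\mathcal F$. For simple paths between two given nodes, we work in their linear span and let $z$ count the edges leaving the source.

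### A. Reducing Exact Feedback to a Coin Flip

By a *coin* we mean a random element of $\{-1,1\}$. A pure learner can obtain a coin with mean $f^\top x$ for any $x\in\mathcal K$: it plays a random $a\in\mathcal S$ with mean $x$ and randomly rounds $f^\top a$. We show that a small loss can be disguised so that a mixed learner obtains no more than this.

*Lemma 3.1:* Assume (4). There is a randomized map $Y:\{-1,1\}\times\mathcal K\to\mathbb R$ with the following property. Whenever $\|\theta\|\le1/(20n)$, there is a random $G_\theta\in\mathcal F$ with mean $\frac23\theta$ such that, for every $x\in\mathcal K$, the value $G_\theta^\top x$ has the law of $Y(b,x)$, where $b$ is a coin with mean $\theta^\top x$.

*Proof:* Let $U$ be uniform on $\mathcal F$. Let $\nu(g)$ be the outer unit normal and $dS$ the surface measure on $\partial\mathcal F$. For $w\in\mathcal F$, put

$$d\mu_w(g)=\frac{(g+w)^\top\nu(g)}{n\operatorname{vol}\mathcal F}\,dS(g).$$

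This measure is nonnegative because $-w\in\mathcal F$. By the divergence theorem it has mass one, and for smooth $F$,

$$\int F\,d\mu_w-\int F\,d\mu_0=\frac1n\,\mathbb E\,w^\top\nabla F(U).\tag{5}$$

In particular, its mean is $w/n$.

Set $w=20n\theta$ and $G_\theta=\frac56Zz+\frac16W$, where $(Z,W)$ is drawn from one of two product distributions:

1) with probability $4/5$, $Z$ is a fair coin and $W$ is uniform on $\mathcal F$;
2) with probability $1/5$, $Z$ is uniform on $[-1,1]$ and $W\sim\mu_w$.

Then $G_\theta\in\mathcal F$ and $\mathbb EG_\theta=\frac23\theta$. Define $Y(b,x)$ by generating $G_0^\top x$ with $b$ in place of the fair coin.

Let $\varphi$ be smooth, and let $Z'$ be uniform on $[-1,1]$ and independent of $U$. By (4) and (5),

$$
\begin{aligned}
\mathbb E\varphi(G_\theta^\top x)-\mathbb E\varphi(G_0^\top x)
&=\tfrac23\,\theta^\top x\ \mathbb E\varphi'\big(\tfrac56Z'+\tfrac16U^\top x\big)\\
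&=\tfrac45\cdot\tfrac{\theta^\top x}{2}\ \mathbb E\Big[\varphi\big(\tfrac56+\tfrac16U^\top x\big)-\varphi\big(-\tfrac56+\tfrac16U^\top x\big)\Big].
\end{aligned}
$$

This is exactly the effect of changing the mean of the coin from $0$ to $\theta^\top x$. ■

### B. Sampling and Estimation Schemes

The template of [2, Section V-A] samples an action with a prescribed mean and forms an unbiased estimate of the loss. Its regret is then bounded through the second moment of that estimate. Lemma 3.1 shows that flows cannot reduce this moment by more than a constant factor, even with a nonlinear estimator.

*Proposition 3.1:* Assume (4), and let $\|\cdot\|_\diamond$ be any norm. Suppose that a random $y\in\mathcal K$ and a function $g$ satisfy, for all $f\in\mathcal F$,

$$\mathbb E\,g(f^\top y,y)=f,\qquad\mathbb E\|g(f^\top y,y)\|_\diamond^2\le M.$$

Then a random pure action with the same mean as $y$ yields an unbiased estimate with second moment at most $9M/2$.

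*Proof:* Draw $y$, use a pure action to obtain a coin $b$ with mean $f^\top y$, and output $\frac32g(Y(b,y),y)$. The law of $(y,b)$ is at most twice its law at $f=0$. At $f=0$, the pair $(y,Y)$ has the law of $(y,G_0^\top y)$. This gives the bound $2\cdot\frac94M$.

The mean of the output is affine in $f$. By Lemma 3.1 it equals $\frac32\mathbb EG_f=f$ near the origin, so it equals $f$ throughout $\mathcal F$. ■

### C. Arbitrary Algorithms

For general algorithms we must also handle losses that are not small. We pass to a Bayesian game, as in [15], and track a concave function of the posterior, as in [16].

*Theorem 3.1:* If $\mathcal S$ has $N$ elements and satisfies (4), then

$$R_T(\mathcal S)\le4R_T(\mathcal K)+1600\,n^2N\log(1+NT)+2.$$

*Proof:* In the *coin game*, the learner plays $a_t\in\mathcal S$ and sees only a coin $b_t$ with mean $f_t^\top a_t$. The adversary chooses a comparator $u\in\mathcal S$ and a loss for every history $H$ of actions and coins. The value of this game is at least $R_T(\mathcal S)$.

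The learner has finitely many deterministic strategies. By the minimax theorem, some distribution over the adversary's choices forces expected regret at least $R_T(\mathcal S)$ on every learner. Replace each loss by its conditional mean $\theta_u(H)\in\mathcal F$ given $u$ and $H$. This changes neither the law of the history nor the expected regret. Let $\pi=\pi(H)$ be the posterior of $u$, and let $\bar\theta=\sum_v\pi_v\theta_v$. These functions of $H$ do not depend on the learner's strategy.

Put $\tau=1/(NT)$. Call a round *revealing* if some $v,a\in\mathcal S$ satisfy

$$\pi_v\ge\tau,\qquad|(\theta_v-\bar\theta)^\top a|>\frac1{10n}.\tag{6}$$

Let $\mathcal L$ be a mixed learner with worst-case regret $R$. We build a coin learner that runs $\mathcal L$ and receives its action $x_t$ on every round.

- On a revealing round, it plays an action $a$ from (6) and reports the loss $0$ to $\mathcal L$.
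- On any other round, it plays $a_t$ with mean $x_t$ and draws a new coin $b'$ with mean $(b_t-\bar\theta^\top a_t)/2$. It reports $\frac14\bar\theta^\top x_t+\frac34Y(b',x_t)$.

We first count the revealing rounds. The posterior is a martingale, so each term of $\Psi=\sum_v\log(\pi_v+\tau)$ is a supermartingale. On a revealing round, take $v$ from (6) and let $X=(\pi'_v-\pi_v)/(\pi_v+\tau)$, where $\pi'$ is the next posterior. Then $X>-1$, $\mathbb EX=0$, and Bayes' rule gives

$$\mathbb E|X|=\frac{\pi_v\,|(\theta_v-\bar\theta)^\top a|}{\pi_v+\tau}\ge\frac1{20n}.$$

By Pinsker's inequality, $-\mathbb E\log(1+X)\ge\frac12(\mathbb E|X|)^2\ge1/(800n^2)$. The range of $\Psi$ has length at most $N\log(1+NT)$. Hence the expected number of revealing rounds is at most $800n^2N\log(1+NT)$.

Next, let $\zeta$ be the first round at whose start the true comparator has $\pi_u<\tau$. Stopping separately for each $v$ when $\pi_v$ first falls below $\tau$ shows that $\Pr(\zeta\le T)\le N\tau=1/T$.

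It remains to treat the nonrevealing rounds before $\zeta$. On these, $\delta=(\theta_u-\bar\theta)/2$ has norm at most $1/(20n)$. Given $u$, the past, and $x_t$, the coin $b'$ has mean $\delta^\top x_t$. By Lemma 3.1, the report has the law of $g_t^\top x_t$, where

$$g_t=\tfrac14\bar\theta+\tfrac34G_\delta\in\mathcal F,\qquad\mathbb E[g_t\mid u,H]=\tfrac14\theta_u.$$

For each fixed $u$, this describes a legal adversary for $\mathcal L$. It plays $g_t$ on these rounds and $0$ on all others. It maintains $H$ privately, drawing $(a_t,b_t)$ after each round from its conditional law given $u$, $H$, $x_t$, and the feedback. Up to time $\zeta$, the histories have the same joint law as in our simulation. These rounds therefore contribute at most $4R$ to the coin learner's expected regret.

Every other round contributes at most $2$. Add the three contributions and let $R$ decrease to $R_T(\mathcal K)$. ■

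Since $R_T(\mathcal K)\ge c\sqrt T$ by Theorem 5.1 below, Result 3 follows.

## IV. Improved Regret Via Mixed Actions

### A. Two Balls

Under (4), noise along $z$ affects every mixture. We now choose a set on which a similar noise affects every pure action, but can be canceled by mixing. Let $B$ be the Euclidean unit ball, and put

$$\mathcal S=(B+2e_1)\cup(B-2e_1),\qquad\mathcal K=B+[-2e_1,2e_1].\tag{7}$$

Write $x[1]$ for the first coordinate of $x$, and $x'=x-x[1]e_1$. Here $\|f\|=|f|+2|f[1]|$. For $0<\rho\le1$ we consider the convex loss class

$$\mathcal F_\rho=\{f\in\mathcal F:|f'|\le\rho\},$$

so that $\mathcal F_1=\mathcal F$. The next bound adapts Shamir's observation [6] that a ball away from the origin is hard.

*Theorem 4.1:* Let $T\ge\rho^{-2}$. For every learner playing in $\mathcal S$, some fixed sequence of losses in $\mathcal F_\rho$ causes expected regret at least

$$\frac1{32\pi}\min\{(n-1)\sqrt T,\ \rho T\}.$$

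*Proof:* Let $k=\min\{n-1,\lceil\rho\sqrt T\rceil\}$ and $\epsilon=\sqrt{k/T}/(8\pi)$. Draw $\theta$ uniformly from $[-\epsilon,\epsilon]^k$, placed in coordinates $2,\dots,k+1$. Let $Z_t$ be independent with density $p(s)=4\cos^2(2\pi s)$ on $[-\frac14,\frac14]$. This density is continuously differentiable on $\mathbb R$ and has Fisher information $16\pi^2$. Set $f_t=Z_te_1+\theta$. Since $|\theta|\le\rho/(4\pi)$, we have $f_t\in\mathcal F_\rho$.

Let $\bar x=\frac1T\sum_tx_t'$ and $\phi(\theta)=\mathbb E_\theta\bar x$. Against the comparator $2e_1-\theta/|\theta|$, the expected regret is $T(|\theta|+\theta^\top\phi(\theta))$.

Differentiating the likelihood of the observations gives $\partial_i\phi_i=\mathbb E_\theta[\bar x_i\,Q_i]$, where

$$Q=-\sum_{t=1}^T\frac{p'(Z_t)}{p(Z_t)}\,\frac{x_t'}{x_t[1]}.$$

The summands are martingale differences. Every pure action has $|x_t[1]|\ge1$ and $|x_t'|\le1$, so $\mathbb E_\theta|Q|^2\le16\pi^2T$. Cauchy–Schwarz now gives $\sum_i|\partial_i\phi_i|\le4\pi\sqrt T$. Integrating by parts in each coordinate of $\theta$,

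$$|\mathbb E\,\theta^\top\phi(\theta)|=\Big|\mathbb E\sum_i\frac{\epsilon^2-\theta_i^2}2\,\partial_i\phi_i\Big|\le2\pi\epsilon^2\sqrt T=\frac{\epsilon\sqrt k}4.$$

On the other hand, $\mathbb E|\theta|\ge\mathbb E\sum_i|\theta_i|/\sqrt k=\epsilon\sqrt k/2$. The average regret is thus at least $T\epsilon\sqrt k/4=k\sqrt T/(32\pi)$, and some realization of the losses attains this value. ■

### B. An Algorithm That Probes Between the Balls

The point $e_i$, for $i\ge2$, is the midpoint of the pure actions $e_i\pm2e_1$, and its loss does not involve $f[1]$. We use such points for exploration. The function $\psi$ below and the idea of rare coordinate probes come from the algorithm of [4] for a centered ball. We combine them with a two-armed bandit that chooses between the balls.

Let $\psi(r)=r-\log(1+r)$ and

$$\Phi(w)=\psi(|w|)+2\psi(|w[1]|).$$

With $\gamma=1/(1+|w|)$ and $\beta=1/(1+|w[1]|)$, the gradient is $\nabla\Phi(w)=\gamma w+2\beta w[1]e_1$. The inequality $\gamma\le\beta$ ensures that the choice between the balls always leaves enough probability for the probes.

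---

**Algorithm 1** Mixed Probing

Input: $\eta>0$. Initialize $w=0$.

On each round, compute $\gamma$ and $\beta$, and set $p_\pm=\frac12\big(1-\frac\gamma2\pm\beta w[1]\big)$.

1. With probability $\gamma/2$, play $x_t$ uniformly from $\{\pm e_2,\dots,\pm e_n\}$ and set
$$\tilde f_t=\frac{2(n-1)}\gamma\,(f_t^\top x_t)\,x_t.$$
2. With probability $p_\pm$, play $x_t=\dfrac{\gamma w}{1-\gamma/2}\pm2e_1$ and set
$$\tilde f_t=\pm\frac{f_t^\top x_t}{4p_\pm}\,e_1.$$
3. Update $w\leftarrow w-\eta\tilde f_t$.

---

*Theorem 4.2:* Let $M=1+(n-1)\rho^2$, $T\ge16n\log T$, and $\eta=\sqrt{\log T/(MT)}$. Against any adaptive adversary with losses in $\mathcal F_\rho$, Algorithm 1 has regret at most $1+5\sqrt{MT\log T}$.

*Proof:* Since $\beta|w[1]|=1-\beta$ and $\gamma\le\beta$, we have $p_\pm\ge\beta/4$. The three probabilities sum to one. Since $\gamma|w|=1-\gamma$, all plays lie in $\mathcal K$. Conditionally on the past and on $f_t$, direct substitution gives

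$$\mathbb Ex_t=\nabla\Phi(w),\qquad\mathbb E\tilde f_t=f_t.$$

Let $\Delta=-\eta\tilde f_t$. The assumption on $T$ gives $\eta\le1/4$ and $\eta(n-1)\rho\le1/4$. Hence $|\Delta|\le1/(2\gamma)$ and $|\Delta[1]|\le1/(2\beta)$. In any dimension, the Hessian of $\psi(|\cdot|)$ at $w$ has eigenvalues at most $1/(1+|w|)$. Along the step, this bound at most doubles for each term of $\Phi$. Therefore

$$\Phi(w+\Delta)\le\Phi(w)+\nabla\Phi(w)^\top\Delta+\gamma|\Delta|^2+2\beta\Delta[1]^2.$$

The probes contribute $2\eta^2(n-1)|f_t'|^2$ to the expectation of the quadratic terms. The other two actions contribute at most

$$3\beta\eta^2\Big(\frac1{16p_+}+\frac1{16p_-}\Big)\le\frac32\eta^2.$$

Summing over the rounds, the final state $w$ satisfies

$$\mathbb E\Phi(w)\le-\eta\,\mathbb E\sum_tf_t^\top x_t+2\eta^2MT.\tag{8}$$

For $r\ge0$ we have $\psi(r)\ge(1-1/T)r-\log T$. Also, $u^\top w\le|w|+2|w[1]|$ for $u\in\mathcal K$. Since $\mathbb Ew=-\eta\,\mathbb E\sum_tf_t$, it follows that

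$$\mathbb E\Phi(w)\ge-\eta\Big(1-\frac1T\Big)\mathbb E\sum_tf_t^\top u-3\log T.$$

Comparing with (8) bounds the regret by $1+3\eta^{-1}\log T+2\eta MT$, as claimed. ■

Take $\rho=1$. When $T<16n\log T$, the trivial bound $2T$ is at most $8\sqrt{nT\log T}$. So for every $T$, the set (7) satisfies

$$R_T(\mathcal S)\ge c\min\{T,n\sqrt T\},\qquad R_T(\mathcal K)\le8\min\{T,\sqrt{nT\log T}\}.\tag{9}$$

This is Result 1. A smaller convex loss class gives a larger gap. For $\rho=n^{-1/2}$ and $T\ge n^3$, pure actions still incur $\Omega(n\sqrt T)$, while mixed actions achieve $O(\sqrt{T\log T})$, with no dependence on the dimension.

*Computational efficiency:* Algorithm 1 uses $O(n)$ arithmetic operations per round. It also needs little precision in the feedback. Unbiased rounding to a multiple of $\rho/\sqrt n$ adds at most $\rho^2/n$ to the second moment of an observation, and so changes only the constants above.

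## V. Arbitrary Action Sets

### A. A Universal Lower Bound

Could another set let a mixed learner cancel even more noise? We construct an adversary that works for all sets. Lemma 2.1 limits the information that any measurement carries. This alone is insufficient, because a learner might profit from the little that it knows.

Our adversary therefore re-encodes a hidden comparator on every round. From the learner's point of view the next loss always has mean zero, yet it favors the comparator for as long as the comparator has high entropy. The re-encoding is the posterior matching principle of Shayevitz and Feder [17], in the optimal transport form of Ma and Coleman [18]. The use of a signal that looks centered to an observer also appears in Kyle's model of insider trading [19].

*Theorem 5.1:* For every compact $\mathcal S$ spanning $\mathbb R^n$, with $n\ge2$,

$$R_T(\mathcal K)\ge c\min\{T,\sqrt{nT}\}.$$

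*Proof:* Choose a nonzero $a_0\in\mathcal S$. Let $L$ be the orthogonal projection of $\mathcal K$ onto $a_0^\perp$, a space of dimension $d=n-1$. Then $L$ contains the origin and spans this space, so it is a convex body there.

We use only losses from $D=(L-L)^\circ\subset a_0^\perp$. These belong to $\mathcal F$, since $\pm L\subset L-L$. They depend on an action only through its projection, so we identify actions and comparators with points of $L$. By Theorem 2.1,

$$(\operatorname{vol}L\cdot\operatorname{vol}D)^{1/d}\ge\frac cd.\tag{10}$$

Fix a learner and set $\lambda=\frac1{72}\min\{1,\sqrt{d/T}\}$. Draw the comparator $u$ uniformly from $L$. Let $H_t$ be the actions and observations before round $t$, and let $\pi_t$ be the conditional law of $u$ given $H_t$.

On round $t$, couple the uniform distribution on $D$ with $\pi_t$ so as to maximize $\mathbb E[-W_t^\top u\mid H_t]$. Such couplings can be chosen measurably [20, Corollary 5.22]. The adversary draws $W_t$ from its conditional law given $u$, and then forms $f_t$ by (2) with fresh noise. For each fixed $u$, this is a legal adaptive adversary.

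Given $H_t$, the action $x_t$ is independent of $(u,W_t)$, and $W_t$ is uniform on $D$. In particular,

$$\mathbb E\,f_t^\top x_t=0.\tag{11}$$

The observation depends on $u$ only through $W_t$, so Lemma 2.1 gives

$$I(u;f_t^\top x_t\mid H_t,x_t)\le(72\lambda)^2.$$

By the chain rule, $I(u;H_t)\le(72\lambda)^2T\le d$. Thus $\pi_t$ has finite entropy almost surely, and

$$\mathbb E\,h(\pi_t)\ge\log\operatorname{vol}L-d.$$

Now apply Corollary 2.1 to $(-W_t,u)$ conditionally on $H_t$, followed by Jensen's inequality:

$$
\begin{aligned}
\mathbb E[-f_t^\top u]=\frac\lambda2\,\mathbb E[-W_t^\top u]
&\ge\frac{\lambda d}{4\pi e}(\operatorname{vol}D)^{1/d}\ \mathbb E\,e^{h(\pi_t)/d}\\
&\ge\frac{\lambda d}{4\pi e^2}(\operatorname{vol}L\cdot\operatorname{vol}D)^{1/d}.
\end{aligned}
$$

By (10) and (11), each round contributes at least $c\lambda$ to the expected regret. Some fixed $u$ therefore yields regret at least $c\lambda T$. Since $d\ge n/2$, the theorem follows. ■

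The order of this bound cannot be improved, because the $n$-armed bandit has regret $O(\min\{T,\sqrt{nT}\})$ [7].

### B. Main Result

Define the worst-case value of mixing by

$$\Gamma(n,T)=\sup_{\mathcal S}\frac{R_T(\mathcal S)}{R_T(\operatorname{conv}\mathcal S)},$$

where $\mathcal S$ ranges over the compact sets spanning $\mathbb R^n$, each with its full loss class $\mathcal F$.

*Theorem 5.2:* For all $n,T\ge2$,

$$\frac{c\,g(n,T)}{\sqrt{\log T}}\le\Gamma(n,T)\le C\,g(n,T)\sqrt{\log T},\qquad
g(n,T)=\begin{cases}1,&T\le n,\\ \sqrt{T/n},&n\le T\le n^2,\\ \sqrt n,&T\ge n^2.\end{cases}$$

*Proof:* We have $g(n,T)=\min\{T,n\sqrt T\}/\min\{T,\sqrt{nT}\}$. The lower bound follows from (9). The upper bound follows from (1) and Theorem 5.1. ■

## VI. Conclusion

Passing to the convex hull can turn one of the hardest bandit problems in $\mathbb R^n$ into one of the easiest, up to logarithmic factors. For the relaxation from paths to flows, the asymptotic gain is at most a constant.

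Two limitations remain, besides the logarithms in Theorem 5.2. Theorems 3.1 and 5.1 use adaptive adversaries, and we do not know whether they hold for oblivious ones. Also, the additive term in Theorem 3.1 grows with the number of paths. Proposition 3.1 avoids that dependence for unbiased estimation schemes, but whether it can be avoided for all algorithms is open.
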